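\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\hspace{0.5mm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HG}{\mathcal{G}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\Po}{Po}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\title{Higher-Order Belief Propagation at Large Degree\\ Is Optimal Exactly up to Order Five}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belief propagation is the standard local method for semi-supervised learning on sparse random networks. On graphs with two symmetric communities, it is known to be Bayes-optimal with any amount of side information. Here, we determine for which $r$ this remains true in the $r$-uniform hypergraph stochastic block model, once the average degree exceeds a constant. For $r\le 5$, we prove that the belief propagation recursion has at most one nontrivial fixed point and converges globally, so that belief propagation is Bayes-optimal. This holds for every signal strength, assortative or disassortative, and every nontrivial symmetric form of side information. For every $r\ge 6$, we prove that uniqueness and optimality both fail at arbitrarily large degrees. The boundary thus differs from the one for weak recovery, where $r=6$ still behaves like a graph.
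\end{abstract}

\section{Introduction}

Belief Propagation (BP) infers the labels of the nodes of a network by repeatedly combining the side information at each node with the current beliefs of its neighbors. On a sparse random network, neighborhoods are trees, and so BP is asymptotically the best \emph{local} algorithm, i.e., the best among those that inspect a bounded neighborhood of each node. A basic question in semi-supervised learning is whether an algorithm that sees the whole network can do better.

For graphs with two symmetric communities it cannot. This was conjectured by Kanade, Mossel and Schramm~\cite{KMS} and by Mossel and Xu~\cite{MX}. Yu and Polyanskiy~\cite{YP} proved it by showing that the recursion for the law of a BP message has at most one nontrivial fixed point. Their proof uses the fact that an edge transmits a belief linearly. A hyperedge mixes its incoming beliefs nonlinearly, and several beliefs together can be worth more than the sum of their parts. This reinforcement may sustain a second, more informative fixed point that BP never reaches.

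Here, we find the hyperedge size $r$ at which this starts to happen. We work with the two-community hypergraph stochastic block model at any fixed, sufficiently large average degree. First, for $r\le5$ the recursion converges to the same limit from every informative start, and BP is Bayes-optimal (Theorems~\ref{thm:convergence} and~\ref{thm:optimal}). One bound on the degree covers all signal strengths and all side information, including parameters arbitrarily close to the detection threshold. Second, for every $r\ge6$ there are parameters with several nontrivial fixed points, and parameters at which the Bayes estimator beats all local algorithms (Theorem~\ref{thm:six}). For $r=5$, some assumption on the degree is necessary (Section~\ref{sec:discussion}).

\subsection{Related work}

\xhdr{Belief propagation on graphs}
Before~\cite{YP}, uniqueness was known at high signal strength~\cite{MNS,MX,ACGP}. In that regime we adapt the Bhattacharyya contraction of Abbe et al.~\cite{ACGP} to hyperedges. Scalar recursions for the infinite-degree limit appear in~\cite{Sly,MX,CLM}.

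\xhdr{Hypergraph block models}
Weak recovery is possible above the Kesten--Stigum (KS) threshold~\cite{ACKZ,PZ,SZ}. The closest results to ours are those of Gu and Polyanskiy~\cite{GP} and Gu and Pandey~\cite{GPa}; see also~\cite{GuThesis,Gu26}. They show that at large degree the KS threshold is tight for $r\le6$ and is not tight for $r\ge7$. These works ask whether a nontrivial fixed point \emph{exists}. They exhibit a failure of global convergence below the threshold for $r\ge7$, but do not decide uniqueness above it or optimality for $r\le 6$. We use their scalar recursion. Their additive Gaussian approximation cannot separate two nearby fixed points, so we prove one whose error is proportional to the distance between two channels.

\xhdr{Nonlinear Perron--Frobenius theory}
It is classical that an order-preserving, strictly subhomogeneous map shrinks the ratio between two points~\cite{LN}. The degradation index of~\cite{YP} is a ratio of this kind. We use instead the ratio of the second moments of two ordered channels.

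\xhdr{Area theorems}
Our proof of suboptimality follows the Maxwell construction from coding theory~\cite{MMU} and uses Montanari's pinning argument~\cite{Mon}. Phases in which BP is informative but suboptimal were described nonrigorously in~\cite{RSZ}.

\section{Background on Belief Propagation}\label{sec:background}

Fix $r\ge3$, put $k=r-1$, and let $d>0$ and $-1/(2^k-1)\le\lambda\le1$. The nodes $1,\dots,n$ have independent uniform labels $\sigma_v\in\{\pm1\}$. Write $x_I=\prod_{i\in I}x_i$, and let $\chi(x_1,\dots,x_r)$ be the sum of $x_I$ over all nonempty sets $I$ of even size. Each $r$-set $e$ is a hyperedge of $\HG$ independently with probability
\[
d\,\psi(\sigma_e)\Big/\binom nk,\qquad \psi=1+\lambda\chi .
\]
Since $1+\chi$ equals $2^k$ on monochromatic sets and $0$ on all others, this is the usual model~\cite{GPa}. The average degree is $d+o(1)$, and the model is assortative when $\lambda>0$. We call $w=d\lambda^2$ the signal strength. The KS threshold is $w=1/k$.

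A \emph{channel} is a symmetric probability measure $P$ on $[-1,1]$. On input $\sigma$ it outputs $\theta$ with law $(1+\sigma\theta)P(d\theta)$, so that $\theta$ is the posterior mean of a uniform $\sigma$. Every binary-input symmetric channel is equivalent to one of this form. We write $P(f)=\int f\,dP$ and call $\omega(P)=\int\theta^2\,dP$ the \emph{overlap}. The trivial channel is $\zero=\delta_0$ and the perfect channel is $\one=(\delta_1+\delta_{-1})/2$.

Each label is observed independently through a channel $S$, giving side information $Y=(Y_v)$. For example, $S=(1-\varepsilon)\zero+\varepsilon\one$ reveals a fraction $\varepsilon$ of the labels. The Bayes estimator is $m_v=\E[\sigma_v\mid \HG,Y]$, and its error is $\mmse_n=\E(\sigma_v-m_v)^2$.

\xhdr{The recursion}
Two conditionally independent observations of a label combine as $x\oplus y=(x+y)/(1+xy)$. The corresponding operation on channels is
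\[
(P\star Q)(f)=\iint(1+xy)f(x\oplus y)\,P(dx)Q(dy).
\]
For a finite symmetric measure $\nu$ of mass $|\nu|$, let $\Po(\nu)=e^{-|\nu|}\sum_{j\ge0}\nu^{\star j}/j!$.

For $x\in[-1,1]^k$, let $U(x)$ and $V(x)$ be the sums of $x_I$ over the nonempty sets of even size and of odd size, respectively. If the other nodes of a hyperedge report beliefs $x$, the likelihood of the remaining label $\sigma$ is
\[
N_\sigma(x)=1-\lambda+\lambda\prod_i(1+\sigma x_i)=1+\lambda U(x)+\sigma\lambda V(x)\ \ge 0 .
\]
So the hyperedge sends the belief $\lambda V/(1+\lambda U)$. A node combines these beliefs and its own side information with $\oplus$. On laws, one round of BP is the operator
\begin{equation}\label{eq:T}
TP=S\star\Po(d\,HP),\qquad (HP)(f)=\E_{x\sim P^{\otimes k}}\Big[(1+\lambda U)\,f\Big(\frac{\lambda V}{1+\lambda U}\Big)\Big].
\end{equation}
Terms of weight zero are read as zero. The operator $T$ is weakly continuous.

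\xhdr{The order}
Write $Q\preceq P$ if $Q(f)\le P(f)$ for every continuous convex $f$. In that case, since $\frac12\|f''\|_\infty\theta^2\pm f$ is convex,
\begin{equation}\label{eq:order}
|P(f)-Q(f)|\le\tfrac12\|f''\|_\infty\big(\omega(P)-\omega(Q)\big)\qquad\text{for all }f\in C^2 .
\end{equation}
If $f$ is convex then so is $(a,b)\mapsto af(b/a)$. Hence $\star$, $H$ and $T$ preserve the order. Also $\zero\preceq P\preceq\one$ and $S=T\zero\preceq TP$ for every $P$. Therefore $T^j\zero$ increases to a fixed point $P^-$, and $T^j\one$ decreases to a fixed point $P^+$.

Let $m_v^{(j)}$ be the result of $j$ rounds of BP started from zero beliefs, set to $0$ if the depth-$j$ neighborhood of $v$ is not a hypertree. By Lemma~\ref{lem:tree}, its error tends to $1-\omega(P^-)$ as $n\to\infty$ and then $j\to\infty$, no local algorithm does better, and
\begin{equation}\label{eq:sandwich}
1-\omega(P^+)\le\liminf_n\mmse_n\le\limsup_n\mmse_n\le1-\omega(P^-).
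\end{equation}
We say that \emph{BP is optimal} if $\mmse_n\to1-\omega(P^-)$. By orthogonality of conditional expectation, this is equivalent to
\begin{equation}\label{eq:optimal}
\lim_{j\to\infty}\limsup_{n\to\infty}\E\big(m_v-m_v^{(j)}\big)^2=0 .
\end{equation}

\section{Hyperedges of Order at Most Five}

We first introduce a scalar map that tracks the overlap. We then state our convergence and optimality theorems, and finally prove the contraction result behind them. The supporting lemmas are collected in Appendix~\ref{app:lemmas}.

\subsection{A scalar map for the overlap}

Let $Z$ be standard normal, and let $\Gamma_\gamma$ be the Gaussian channel, i.e., the law of $\tanh(\gamma\sigma+\sqrt\gamma Z)$ for uniform $\sigma$. The posterior mean in this channel solves $d\theta=(1-\theta^2)\,d\beta_\gamma$ for a Brownian motion $\beta$. Thus, for every channel $R$ and smooth $f$,
\begin{equation}\label{eq:heat}
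\frac{d}{d\gamma}(R\star\Gamma_\gamma)(f)=(R\star\Gamma_\gamma)(\mathcal Lf),\qquad \mathcal Lf=\tfrac12(1-\theta^2)^2f''.
\end{equation}
In particular, $F_S(\gamma)=\omega(S\star\Gamma_\gamma)$ has derivative $F_S'(\gamma)=(S\star\Gamma_\gamma)\big((1-\theta^2)^2\big)$. Under $\Gamma_\gamma$, the variable $\eta=\operatorname{artanh}\theta$ has density $e^{-\gamma/2}\cosh(\eta)\phi_\gamma(\eta)$, where $\phi_\gamma$ is the $N(0,\gamma)$ density. So, without side information,
\begin{equation}\label{eq:MA}
M(\gamma):=1-F_\zero(\gamma)=e^{-\gamma/2}\,\E\sech(\sqrt\gamma Z),\qquad F_\zero'(\gamma)=e^{-\gamma/2}\,\E\sech^3(\sqrt\gamma Z).
\end{equation}

If $x\sim P^{\otimes k}$ and $\omega(P)=y$, the monomials $x_I$ are orthogonal, and so
\[
\E V^2=\xi(y):=\tfrac12\big((1+y)^k-(1-y)^k\big).
\]
When $\lambda$ is small, a node adds up many weak beliefs of total variance close to $w\xi(y)$. This leads to the scalar map
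\begin{equation}\label{eq:G}
G(y)=F_S\big(w\,\xi(y)\big).
\end{equation}
Lemma~\ref{lem:approx} quantifies how well $G(\omega(P))$ approximates $\omega(TP)$. The reinforcement within a hyperedge is measured by $y\xi'(y)/\xi(y)$:
\begin{center}
\begin{tabular}{c@{\qquad}ccc}
\toprule
$r$ & $3$ & $4$ & $5$\\
\midrule
$\xi(y)$ & $2y$ & $3y+y^3$ & $4y+4y^3$\\
$y\xi'(y)/\xi(y)$ & $1$ & $1+\frac{2y^2}{3+y^2}$ & $1+\frac{2y^2}{1+y^2}$\\
\bottomrule
\end{tabular}
\end{center}
We will see that the saturation of $F_S$ outweighs all three, whatever $S$ is.

\subsection{Global convergence and Bayes optimality}

Our first theorem is deduced in Section~\ref{sec:main} from Theorem~\ref{thm:contraction}.

\begin{theorem}\label{thm:convergence}
There is an absolute constant $d_0$ with the following property. Let $r\in\{3,4,5\}$ and $d\ge d_0$, and let $\lambda$ and $S$ be arbitrary. If $Q$ or $S$ is nontrivial, then $T^jQ\to P^+$ weakly. In particular, $T$ has at most one nontrivial fixed point.
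\end{theorem}

For $S=\zero$, this says that noisy labels at the leaves of a deep hypertree are as useful as exact ones. For $S\ne\zero$, it says that the leaf labels are irrelevant, and we obtain the following.

\begin{theorem}\label{thm:optimal}
Let $r\in\{3,4,5\}$ and $d\ge d_0$. For every $\lambda$ and every $S\neq\zero$, BP is optimal. Moreover, as $n\to\infty$ and then $j\to\infty$, the classifier $\operatorname{sign}m_v^{(j)}$ attains the smallest possible misclassification probability.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:convergence} with $Q=\zero$ gives $P^-=P^+$, so BP is optimal by~\eqref{eq:sandwich}. The Bayes classifier is $\operatorname{sign}m_v$. The excess error of $\operatorname{sign}m_v^{(j)}$ is the expectation of $|m_v|$ on the event that the two signs differ. This is at most $\E|m_v-m_v^{(j)}|$, which vanishes by~\eqref{eq:optimal}.
\end{proof}

\subsection{Main contraction result}\label{sec:main}

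We compare ordered channels in two ways. At high signal strength we use the Bhattacharyya coefficient $B(P)=\int\sqrt{1-\theta^2}\,dP$. At bounded signal strength we show that the weaker channel is amplified by the larger factor.

\begin{theorem}\label{thm:contraction}
Let $\kappa=1/1280$. For channels $Q\preceq P$, write $q=\omega(Q)$, $p=\omega(P)$ and $s=\omega(S)$.
\begin{enumerate}
\item[(i)] For every $r\ge3$ there is $K\ge2^{k+1}$ such that, whenever $w\ge K$ and $q\ge1/2$,
\[
B(TQ)-B(TP)\le\tfrac12\big(B(Q)-B(P)\big).
\]
\item[(ii)] For $r\le5$ and every $K$ there is $\lambda_0>0$ such that, whenever $w\le K$, $|\lambda|\le\lambda_0$, $q>0$, $q\ge s$ and $\omega(TP)\ge(1-\kappa/2)p$,
\[
\frac{\omega(TQ)}{q}-\frac{\omega(TP)}{p}\ge\frac\kappa2\,(p-q).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Lemma~\ref{lem:bhatt} and $1-e^{-t}\le t$,
\[
B(TQ)-B(TP)\le B(TQ)\,d\,\big(B(HQ)-B(HP)\big)\le Cw\,e^{-w/2^{k+1}}\big(B(Q)-B(P)\big),
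\]
where $C$ depends only on $r$. The factor is at most $1/2$ for large $w$.

(ii) Let $g(y)=G(y)/y$ for $0<y\le1$. We first show that
\begin{equation}\label{eq:subhom}
g(y)\ge1-\kappa\quad\Longrightarrow\quad g'(y)\le-\kappa .
\end{equation}
By the table, $y\xi'(y)/\xi(y)\le\tau(y):=(1+3y^2)/(1+y^2)\le2$. Lemma~\ref{lem:gauss} then gives
\[
\frac{yG'(y)}{G(y)}\le\tau(y)\sqrt{1-G(y)} .
\]
Expanding both sides verifies the identity
\[
1-\tau(y)^2(1-y)=y\,\frac{y^4+(1-2y)^2(1+2y^2)}{(1+y^2)^2}.
\]
The numerator is at least $1/40$, by its first term for $y\ge2/5$ and by its second for $y\le2/5$. Hence $\tau(y)^2(1-y)\le1-y/160$. If $G(y)\ge(1-\kappa)y$, it follows that
\[
\tau(y)^2\big(1-G(y)\big)\le1-\frac y{160}+4\kappa y=1-\frac y{320}.
\]
Thus $yg'(y)/g(y)=yG'(y)/G(y)-1\le-y/640$. Since $g(y)\ge1/2$, this proves~\eqref{eq:subhom}.

Now let $\Delta(P)=\omega(TP)-G(\omega(P))$, and note that $\Delta(\zero)=0$. We apply Lemma~\ref{lem:approx} to the three pairs in $\zero\preceq Q\preceq P$. Since $s\le q\le p$,
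\[
|\Delta(Q)|\le2C|\lambda|q^2,\qquad|\Delta(P)|\le2C|\lambda|p^2,\qquad|\Delta(P)-\Delta(Q)|\le2C|\lambda|\,p\,(p-q).
\]
Choose $\lambda_0\le2^{-k-2}$ with $4C\lambda_0\le\kappa/2$. Then $g(p)\ge1-\kappa/2-2C|\lambda|>1-\kappa$. By~\eqref{eq:subhom}, $g$ increases as we move left from $p$, so it stays above $1-\kappa$ on $(0,p]$. Hence $g(q)-g(p)\ge\kappa(p-q)$. Altogether,
\[
\frac{\omega(TQ)}q-\frac{\omega(TP)}p
=g(q)-g(p)+\Delta(Q)\frac{p-q}{pq}+\frac{\Delta(Q)-\Delta(P)}p
\ge\big(\kappa-4C|\lambda|\big)(p-q),
\]
which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Take $K$ from part (i) and then $\lambda_0$ from part (ii), both valid for all three values of $r$, and set $d_0=K/\lambda_0^2$. For $j\ge1$ let $p_j=\omega(T^j\one)$ and $q_j=\omega(T^jQ)$, so that $s\le q_j\le p_j$. By~\eqref{eq:order}, it suffices to show that $p_j-q_j\to0$. This is clear if $p^+=\omega(P^+)$ is zero, so assume $p^+>0$.

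Then every $q_j$ is positive. If $S\ne\zero$, this holds because $q_j\ge s$. If $S=\zero$, then $Q\ne\zero$ and $w>0$, and we use the bound
\begin{equation}\label{eq:growth}
q_{j+1}\ge1-\exp(-wq_j/2^k)
\end{equation}
from Lemma~\ref{lem:bhatt}, starting at $q_0=\omega(Q)$.

Suppose that $w\ge K$. Then $q_{j+1}\ge1-e^{-2q_j}$ by~\eqref{eq:growth}, so $q_j\ge1/2$ for all large $j$. Part (i) gives $B(T^jQ)-B(T^j\one)\to0$. The function $-\sqrt{1-\theta^2}-\theta^2/2$ is convex, so $p_j-q_j\le2\big(B(T^jQ)-B(T^j\one)\big)\to0$.

Suppose instead that $w<K$, so that $|\lambda|\le\lambda_0$. Since $p_j\downarrow p^+>0$, we have $p_{j+1}\ge(1-\kappa/2)p_j$ for all large $j$, and part (ii) applies. Put $\rho_j=q_j/p_j\in(0,1]$. Multiplying the inequality in (ii) by $q_j/p_{j+1}\ge\rho_j$ yields
\[
\rho_{j+1}-\rho_j\ge\frac\kappa2\,p^+\rho_j(1-\rho_j).
\]
Hence $\rho_j\to1$.
\end{proof}

\section{Hyperedges of Order Six and Above}

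We now show that neither theorem extends to any larger $r$, for either sign of $\lambda$.

\begin{theorem}\label{thm:six}
Let $r\ge6$.
\begin{enumerate}
\item[(i)] There is $w>1/k$ such that, for all large $d$, the operator $T$ with $\lambda=\pm\sqrt{w/d}$ and $S=\zero$ has at least two nontrivial fixed points.
\item[(ii)] There are $\lambda_1>0$ and a compact interval $\mathcal W\subset(0,\infty)$ with the following property. For each $\lambda$ with $0<|\lambda|\le\lambda_1$, there is a set of pairs $(w,\varepsilon)\in\mathcal W\times(0,1)$ of positive measure such that, at degree $d=w/\lambda^2$ with a fraction $\varepsilon$ of the labels revealed,
\[
\liminf_n\mmse_n<1-\omega(P^-).
\]
That is, BP is not optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
With a fraction $\varepsilon\in[0,1)$ revealed, $F_S$ is the strictly increasing function $F_\varepsilon=1-(1-\varepsilon)M$. For $\gamma>0$, define
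\[
W_\varepsilon(\gamma)=\frac{\gamma}{\xi(F_\varepsilon(\gamma))},\qquad \overline W_\varepsilon(\gamma)=\sup_{0<\gamma'\le\gamma}W_\varepsilon(\gamma').
\]
At $y=F_\varepsilon(\gamma)$ we have $G(y)=F_\varepsilon(\gamma w/W_\varepsilon(\gamma))$, so $G(y)-y$ has the sign of $w-W_\varepsilon(\gamma)$. Also, $G$ is nondecreasing, and Lemma~\ref{lem:approx} gives $|\omega(TP)-G(\omega(P))|\le2C|\lambda|$ for all $P$. Consequently, for fixed $w,\varepsilon,\gamma$ and all small $|\lambda|$,
\begin{equation}\label{eq:trap}
T\text{ preserves }
\begin{cases}
\{P:\omega(P)\le F_\varepsilon(\gamma)\}&\text{if }w<W_\varepsilon(\gamma),\\
\{P:\omega(P)\ge F_\varepsilon(\gamma)\}&\text{if }w>W_\varepsilon(\gamma).
\end{cases}
\end{equation}

We claim that $W_\varepsilon$ is not monotone for small $\varepsilon$. From the definition of $\xi$ we have $\xi'(y)/\xi(y)\ge k/(1+y)$. Lemma~\ref{lem:numbers} gives $F_0(1)<9/16$ and $F_0'(1)>5/16$. As $k\ge5$,
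\[
(\log W_0)'(1)=1-F_0'(1)\frac{\xi'(F_0(1))}{\xi(F_0(1))}<1-\frac5{16}\cdot\frac{5}{1+9/16}=0 .
\]
By continuity, there is $\varepsilon_0\in(0,1)$ such that $W_\varepsilon'(1)<0$ for all $\varepsilon\in[0,\varepsilon_0]$. For these $\varepsilon$, we have $W_\varepsilon<\overline W_\varepsilon$ on an interval to the right of $1$.

(i) By~\eqref{eq:MA}, $F_0(\gamma)=\gamma-\gamma^2+O(\gamma^3)$, so $W_0(\gamma)=(1+\gamma)/k+O(\gamma^2)$. In particular $\overline W_0>1/k$. Choose $\gamma_2$ with $W_0(\gamma_2)<\overline W_0(\gamma_2)$, and then $w$ with
\[
\max\{1/k,W_0(\gamma_2)\}<w<\overline W_0(\gamma_2).
\]
There are $0<\gamma_0<\gamma_1<\gamma_2$ with $W_0(\gamma_0)<w<W_0(\gamma_1)$. By~\eqref{eq:trap}, for large $d$ the operator $T$ preserves both
\[
\{P:F_0(\gamma_0)\le\omega(P)\le F_0(\gamma_1)\}\qquad\text{and}\qquad\{P:\omega(P)\ge F_0(\gamma_2)\}.
\]
These sets are nonempty, disjoint, convex and weakly compact. Each contains a fixed point by the Schauder--Tychonoff theorem.

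(ii) We show that if BP were optimal, the hyperedges would carry more information than the labels contain. Write $q^-=\omega(P^-)\ge\varepsilon$, and for an interval $\mathcal W$ let
\[
\mathcal A(\lambda)=\int_0^{\varepsilon_0}\!\!\int_{\mathcal W}\Big(\frac12\int_{q^-}^1\xi(y)\,dy\Big)dw\,d\varepsilon,
\qquad
\mathcal A_0=\int_0^{\varepsilon_0}(1-\varepsilon)\log2\;d\varepsilon .
\]

We first bound $\mathcal A(\lambda)$ from below. If $w<\overline W_\varepsilon(\gamma)$, then~\eqref{eq:trap}, applied at some $\gamma'\le\gamma$, gives $q^-\le F_\varepsilon(\gamma)$ for all small $|\lambda|$. Substituting $y=F_\varepsilon(\gamma)$ and using Fatou's lemma,
\[
\liminf_{\lambda\to0}\mathcal A(\lambda)\ge\frac12\int_0^{\varepsilon_0}\!\!\int_0^\infty\xi(F_\varepsilon)\,F_\varepsilon'\;\big|\mathcal W\cap(0,\overline W_\varepsilon)\big|\,d\gamma\,d\varepsilon .
\]
As $\mathcal W$ increases to $(0,\infty)$, the length in the integrand increases to $\overline W_\varepsilon$. Replacing $\overline W_\varepsilon$ by $W_\varepsilon$ strictly decreases the integral. It also turns the right side into $\mathcal A_0$, because
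\[
\frac12\int_0^\infty\gamma F_\varepsilon'(\gamma)\,d\gamma=\frac{1-\varepsilon}2\int_0^\infty M(\gamma)\,d\gamma=(1-\varepsilon)\log2 .
\]
The last step uses the fact that the mutual information of the channel $\Gamma_\gamma$ has derivative $M(\gamma)/2$~\cite{GSV05}. So we may fix a compact interval $\mathcal W\subset(0,\infty)$ and $\lambda_1>0$ such that
\begin{equation}\label{eq:area}
\mathcal A(\lambda)>(1+2^k|\lambda|)\,\mathcal A_0\qquad\text{for }0<|\lambda|\le\lambda_1 .
\end{equation}

Now fix such a $\lambda$, and suppose that BP is optimal for almost every $(w,\varepsilon)\in\mathcal W\times(0,\varepsilon_0)$. Give each $r$-set a Poisson multiplicity in place of a Bernoulli one, with the same mean. This changes the model by $O(n^{2-r})$ in total variation, so it affects none of our limits. Then $\HG$ is a Poisson process in the time parameter $d$. Apply the chain rule to the arrivals in $[d,d+\delta]$, of which there are two or more with probability $O(\delta^2)$. This gives the Poisson channel identity~\cite{GSV08}
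\[
\frac{\partial}{\partial d}I(\sigma;\HG\mid Y)=\frac{n-k}{r}\,\E\Big[\Lambda(\psi)-\Lambda\big(\E[\psi\mid\HG,Y]\big)\Big],\qquad\Lambda(t)=t\log t,
\]
where $\psi=1+\lambda\chi$ is evaluated at $(\sigma_1,\dots,\sigma_r)$. We have $\Lambda''\ge1/(1+2^k|\lambda|)$ on the interval spanned by the values of $\psi$, and $I(\sigma;\HG\mid Y)\le\Ent(\sigma\mid Y)=n(1-\varepsilon)\log2$. Integrating in $w=d\lambda^2$ and in $\varepsilon$,
\begin{equation}\label{eq:budget}
\frac{n-k}{n}\int_0^{\varepsilon_0}\!\!\int_{\mathcal W}\frac{\E\Var(\chi\mid\HG,Y)}{2r}\,dw\,d\varepsilon\le(1+2^k|\lambda|)\,\mathcal A_0 .
\end{equation}

Let $\Xi(y)=\sum_{i\ge2\text{ even}}\binom riy^i$, so that $\Xi'=r\xi$ and $\E\chi^2=\Xi(1)$. By Lemma~\ref{lem:pinning}, replacing $\E[\chi\mid\HG,Y]$ by $\chi(m_1,\dots,m_r)$ in $\E\Var(\chi\mid\HG,Y)=\Xi(1)-\E\big(\E[\chi\mid\HG,Y]^2\big)$ changes the integral by $o(1)$. Wherever BP is optimal, \eqref{eq:optimal} and Lemma~\ref{lem:tree} show that $(m_1,\dots,m_r)$ converges in law to $(P^-)^{\otimes r}$. There, $\E\chi(m_1,\dots,m_r)^2\to\Xi(q^-)$. By dominated convergence the left side of~\eqref{eq:budget} tends to $\mathcal A(\lambda)$, which contradicts~\eqref{eq:area}.

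So BP fails to be optimal on a set of positive measure, and~\eqref{eq:sandwich} gives the stated inequality.
\end{proof}

\section{Discussion}\label{sec:discussion}

At large degree, local algorithms are Bayes-optimal for all signal strengths and all nontrivial symmetric side information if and only if $r\le5$. Together with~\cite{GPa}, this singles out $r=6$. In that model, efficient algorithms detect the communities whenever detection is possible, and yet BP does not always estimate them optimally.

We have not computed $d_0$, and we do not classify the models of small degree. For $r=5$ the degree assumption cannot be dropped from Theorem~\ref{thm:convergence}. Indeed, by \cite[Corollary~3 and Theorem~7]{GPa}, there are disassortative parameters below the KS threshold at which, for $S=\zero$, we have $P^+\neq\zero$ while $T^jQ\to\zero$ for all sufficiently weak $Q$. Numerical work on hypergraph bicoloring~\cite{GDSZ} suggests that uniqueness can also fail for $r=4$ at small degree. Finally, Theorem~\ref{thm:six}(ii) concerns local algorithms and squared error. We leave open whether some polynomial-time algorithm can close the gap.

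\appendix
\section{Lemmas used in proofs}\label{app:lemmas}

The first lemma is the standard comparison with a tree, as in~\cite{MNS,MX} for graphs.

\begin{lemma}\label{lem:tree}
Fix $j$ and let $n\to\infty$. Then $(m_1^{(j)},\dots,m_r^{(j)})$ converges in law to $(T^j\zero)^{\otimes r}$, and $\E(\sigma_v-m_v^{(j)})^2\to1-\omega(T^j\zero)$. An estimator that sees only the depth-$j$ neighborhood has error at least $1-\omega(P^-)-o(1)$. Moreover, $\mmse_n\ge1-\omega(T^j\one)-o(1)$.
\end{lemma}
\begin{proof}
Breadth-first exploration couples the labeled depth-$j$ neighborhoods of finitely many nodes, with probability $1-o(1)$, to independent Poisson hypertrees~\cite{PZ,GP}. In such a hypertree each node has $\mathrm{Poisson}(d)$ downward hyperedges. Below a node with label $\sigma$, a hyperedge has labels $\sigma'\in\{\pm1\}^k$ with probability $2^{-k}\psi(\sigma,\sigma')$. On a hypertree, BP computes the exact posterior mean. Its law is $T^j\zero$ if level $j$ is unobserved, $T^jS\preceq P^-$ if the side information there is used, and $T^j\one$ if the labels there are revealed. This proves all but the last claim.

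For the last claim, let $D$ be the set of nodes at distance less than $j$ from $v$. Reveal all labels outside $D$, which can only decrease the error. With probability $1-o(1)$, the depth-$j$ neighborhood is a hypertree with at most $\log n$ nodes, and the revealed labels sum to $O(n^{2/3})$. The posterior of $\sigma_D$ is then proportional to the hypertree posterior times the product of $1-d\psi(\sigma_e)/\binom nk$ over the absent $r$-sets that meet $D$.

For each $u\in D$ and either value of $\sigma_u$, the sum of $\psi(\sigma_e)$ over the sets with $e\cap D=\{u\}$ is $\binom nk(1+O(n^{-1/3}))$. Sets that are present or meet $D$ twice affect the logarithm of the product by $O(\log^2n/n)$. So the product is $e^{-d|D|}(1+o(1))$ uniformly in $\sigma_D$, and the two posterior means differ by $o(1)$.
\end{proof}

\begin{lemma}\label{lem:gauss}
For every channel $S$ and every $\gamma\ge0$, we have $\gamma F_S'(\gamma)\le F_S(\gamma)\sqrt{1-F_S(\gamma)}$.
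\end{lemma}
\begin{proof}
We may assume that $\gamma>0$. Write $M_S=1-F_S$. With $\theta=\tanh\eta$, the numbers $M_S$ and $F_S'$ are the means of $\sech^2\eta$ and $\sech^4\eta$ under $S\star\Gamma_\gamma$. We first show that
\begin{equation}\label{eq:ratio}
F_S'\le\frac{F_\zero'}{M}\,M_S .
\end{equation}
Both sides are linear in $S$ and vanish for $S=\one$. So it is enough to take $S$ uniform on $\pm\tanh h$ with $h$ finite. In that case $\eta$ has density
\[
e^{-\gamma/2}\,\frac{\cosh\eta}{\cosh h}\cdot\frac{\phi_\gamma(\eta-h)+\phi_\gamma(\eta+h)}2\ \propto\ \cosh(\eta)\,\phi_\gamma(\eta)\cosh(h\eta/\gamma).
\]
Let $\pi$ be the probability density proportional to $\sech(\eta)\phi_\gamma(\eta)$. Then
\[
\frac{F_S'}{M_S}=\frac{\E_\pi[\sech^2(\eta)\cosh(h\eta/\gamma)]}{\E_\pi\cosh(h\eta/\gamma)}\le\E_\pi\sech^2\eta=\frac{F_\zero'}{M}.
\]
This is Chebyshev's association inequality, as one factor decreases in $|\eta|$ and the other is nondecreasing.

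Next, $\sech$ is the characteristic function of a random variable $X$ with the hyperbolic secant law. By~\eqref{eq:MA}, $M(\gamma)=\E e^{-\gamma(1+X^2)/2}$. So $\log M$ is convex and vanishes at $0$, which gives $\gamma F_\zero'/M=-\gamma(\log M)'\le\log(1/M)$. Also $M_S\le M$, since $\Gamma_\gamma\preceq S\star\Gamma_\gamma$. If $M_S=0$, then $F_S'=0$ by~\eqref{eq:ratio}. Otherwise,
\[
\gamma F_S'\le M_S\log(1/M_S)\le M_S\big(M_S^{-1/2}-M_S^{1/2}\big)=F_S\sqrt{1-F_S},
\]
where we used $t\le2\sinh(t/2)$ for $t\ge0$.
\end{proof}

\begin{lemma}\label{lem:approx}
Let $r\ge3$, $w\le K$ and $|\lambda|\le2^{-k-2}$, and put $\Delta(P)=\omega(TP)-G(\omega(P))$. There is $C=C(r,K)$ such that, for all $S$ and all $Q\preceq P$,
\[
|\Delta(P)-\Delta(Q)|\le C|\lambda|\,(p+s)(p-q),
\]
where $p=\omega(P)$, $q=\omega(Q)$ and $s=\omega(S)$.
\end{lemma}
\begin{proof}
All implied constants depend only on $r$ and $K$. Since $|U|,|V|\le2^{k-1}$, we have $|\lambda U|+|\lambda V|\le1/4$, and every belief $z$ sent by a hyperedge satisfies $|z|\le2^k|\lambda|\le1/4$. Define
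\[
L_zf(\theta)=\tfrac12(1+\theta z)f(\theta\oplus z)+\tfrac12(1-\theta z)f(\theta\oplus(-z))-f(\theta).
\]
If $\nu_t$ is polynomial in $t$, differentiating the series for $\Po$ gives
\begin{equation}\label{eq:poisson}
\frac d{dt}\big(R\star\Po(\nu_t)\big)(f)=\int\big(R\star\Po(\nu_t)\big)(L_zf)\;\dot\nu_t(dz).
\end{equation}
For $f=\theta^2$, a direct computation shows that
\begin{equation}\label{eq:Lz}
L_z(\theta^2)=\frac{(1-\theta^2)^2z^2}{1-\theta^2z^2}\le z^2 .
\end{equation}

Let $P_t=(1-t)Q+tP$ for $0\le t\le1$, and put
\[
y_t=\omega(P_t),\qquad\gamma_t=w\xi(y_t),\qquad\nu_t=d\,HP_t,\qquad R_t=TP_t .
\]
Write $\E_t$ for expectation over $x\sim P_t^{\otimes k}$. Then $\gamma_t=w\,\E_tV^2=O(p)$ and $\nu_t(z^2)=w\,\E_t[V^2/(1+\lambda U)]$. Hence
\begin{equation}\label{eq:moments}
\nu_t(z^2)=\gamma_t+O(|\lambda|p),\qquad\nu_t(z^4)=O(\lambda^2p),\qquad\omega(R_t)\le s+\nu_t(z^2)=O(s+p).
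\end{equation}
The last bound follows from~\eqref{eq:poisson} and~\eqref{eq:Lz} along the path $u\mapsto u\nu_t$.

By the symmetry of $\nu_t$, we may replace $z^2/(1-\theta^2z^2)$ by $z^2/(1+\theta z)$ under the integral. Thus~\eqref{eq:T}, \eqref{eq:poisson} and~\eqref{eq:Lz} give
\begin{equation}\label{eq:exact}
\frac d{dt}\omega(R_t)=w\int(1-\theta^2)^2\,\Big(\frac d{dt}\E_tJ_\theta\Big)R_t(d\theta),\qquad J_\theta(x)=\frac{V(x)^2}{1+\lambda U(x)+\lambda\theta V(x)} .
\end{equation}
We approximate $J_\theta$ and $R_t$ in turn.

First, let $D(\theta,x)$ be the average of $J_\theta-V^2$ over all sign changes of $x_1,\dots,x_k$, so that $\E_tD=\E_t(J_\theta-V^2)$. All derivatives of $D$ of order at most four are $O(|\lambda|)$. The function $D$ is even in each $x_i$, and it is even in $\theta$ because $J_{-\theta}(-x)=J_\theta(x)$. It vanishes for all $x_1$ when $\theta=x_2=\dots=x_k=0$, because then $U=0$. Taylor's theorem in $(\theta,x_2,\dots,x_k)$ therefore gives
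\[
|\partial_{x_1}^2D|=O\big(|\lambda|(\theta^2+x_2^2+\dots+x_k^2)\big).
\]
By symmetry in the $x_i$, we have $\frac d{dt}\E_tD=k\int D\,(P-Q)(dx_1)\,P_t(dx_2)\cdots P_t(dx_k)$. Applying~\eqref{eq:order} in the variable $x_1$, we obtain
\begin{equation}\label{eq:first}
\frac d{dt}\E_tJ_\theta=\Big(\xi'(y_t)+O\big(|\lambda|(\theta^2+p)\big)\Big)(p-q).
\end{equation}

Second, let $f=(1-\theta^2)^2$. Taylor's theorem in $z$ gives $L_zf=z^2\mathcal Lf+O(z^4)$, uniformly in $\theta$. Consider the channels $S\star\Po(u\nu_t)\star\Gamma_{(1-u)\gamma_t}$ for $0\le u\le1$. By~\eqref{eq:heat} and~\eqref{eq:poisson}, the $u$-derivative of the mean of $f$ is the mean of $\int L_zf\,\nu_t(dz)-\gamma_t\mathcal Lf$. This function is $O(|\lambda|p)$ by~\eqref{eq:moments}. Hence
\begin{equation}\label{eq:second}
R_t\big((1-\theta^2)^2\big)=F_S'(\gamma_t)+O(|\lambda|p).
\end{equation}

Inserting~\eqref{eq:first}, \eqref{eq:second} and the bound on $\omega(R_t)$ into~\eqref{eq:exact}, we get
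\[
\frac d{dt}\omega(R_t)=wF_S'(\gamma_t)\xi'(y_t)(p-q)+O\big(|\lambda|(p+s)(p-q)\big).
\]
The main term is $\frac d{dt}G(y_t)$, and integrating over $t$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:bhatt}
For every $r\ge3$, every admissible $\lambda$ and every channel $P$,
\[
1-\omega(TP)\le B(TP)=B(S)\,e^{-d(1-B(HP))}\le e^{-w\,\omega(P)/2^k}.
\]
Moreover, there is $C=C(r)$ such that $B(HQ)-B(HP)\le C\lambda^2\big(B(Q)-B(P)\big)$ whenever $Q\preceq P$.
\end{lemma}
\begin{proof}
The first inequality is $1-\theta^2\le\sqrt{1-\theta^2}$. The equality holds because $B(P\star Q)=B(P)B(Q)$. For the next inequality, use $1-\sqrt{1-z^2}\ge z^2/2$ and $1+\lambda U\le2^{k-1}$ to get
\[
1-B(HP)\ge\lambda^2\xi(\omega(P))/2^k\ge\lambda^2\omega(P)/2^k .
\]

For the last claim, note that $B(HP)=\E\sqrt{N_+N_-}$. Fix $x_2,\dots,x_k$, let $\Pi_\pm=\prod_{i\ge2}(1\pm x_i)$ and $a_\pm=1-\lambda+\lambda\Pi_\pm$, and regard $f=\sqrt{N_+N_-}$ as a function of $x_1$. The functions $N_\pm$ are affine and nonnegative on $[-1,1]$, with value $a_\pm$ at $0$. So $f\equiv0$ if $a_+a_-=0$. Otherwise
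\[
N_\pm=a_\pm(1\pm\alpha_\pm x_1),\qquad\alpha_\pm=\lambda\Pi_\pm/a_\pm\in[-1,1].
\]
We have $|\alpha_\pm|\le2^k|\lambda|$. This is clear when $|\lambda|\ge2^{-k}$, and otherwise it follows from $a_\pm\ge1/2$.

Since $\alpha_+\alpha_-\ge0$, one of the factors $1+\alpha_+x_1$ and $1-\alpha_-x_1$ is at least $1$. The other is at least $1-|x_1|\ge(1-x_1^2)/2$. Using also $a_\pm\le2^k$,
\[
-f''(x_1)=\frac{\sqrt{a_+a_-}\,(\alpha_++\alpha_-)^2}{4\big((1+\alpha_+x_1)(1-\alpha_-x_1)\big)^{3/2}}\le\frac{C'\lambda^2}{(1-x_1^2)^{3/2}}
\]
for some $C'=C'(r)$. Thus $f-C'\lambda^2\sqrt{1-x_1^2}$ is convex, and so $Q(f)-P(f)\le C'\lambda^2\big(B(Q)-B(P)\big)$. Changing the $k$ coordinates from $Q$ to $P$ one at a time gives the claim with $C=kC'$.
\end{proof}

\begin{lemma}\label{lem:numbers}
We have $M(1)>7/16$ and $F_\zero'(1)>5/16$.
\end{lemma}
\begin{proof}
For $x\ge0$ we have $\tanh x\ge\max\{x-x^3/3,0\}$, and so $\tanh^2x\ge x^2-2x^4/3$. Integrating $(\log\cosh)''=1-\tanh^2$ twice gives
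\[
\log\cosh x\le\frac{x^2}2-\frac{x^4}{12}+\frac{x^6}{45}.
\]
Let $v=1/(1+j)$ and $X\sim N(0,v)$. By a change of measure and Jensen's inequality,
\[
\E\sech^jZ\ge\sqrt v\;\E\exp\Big(j\Big(\frac{X^4}{12}-\frac{X^6}{45}\Big)\Big)\ge\sqrt v\,\exp\Big(j\Big(\frac{v^2}4-\frac{v^3}3\Big)\Big).
\]
Taking $j=1$ and $j=3$ in~\eqref{eq:MA}, we find $M(1)\ge e^{-23/48}/\sqrt2>0.4379$ and $F_\zero'(1)\ge e^{-15/32}/2>0.3128$.
\end{proof}

\begin{lemma}\label{lem:pinning}
Suppose that each label is revealed with probability $\varepsilon$. Then, uniformly in $d$ and $\lambda$,
\[
\int_0^1\E\,\big|\E[\chi(\sigma_1,\dots,\sigma_r)\mid\HG,Y]-\chi(m_1,\dots,m_r)\big|\,d\varepsilon=O(n^{-1/2}).
\]
\end{lemma}
\begin{proof}
We follow~\cite{Mon}. For $1\le j<r$, write $\sigma_{\le j}=(\sigma_1,\dots,\sigma_j)$ and $Y_{>j}=(Y_u)_{u>j}$. By exchangeability of the nodes,
\[
-\frac d{d\varepsilon}\Ent(\sigma_{\le j}\mid\HG,Y_{>j})=(n-j)\,I(\sigma_{\le j};\sigma_{j+1}\mid\HG,Y_{>j+1})\ge(n-j)\,I(\sigma_{\le j};\sigma_{j+1}\mid\HG,Y).
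\]
The inequality holds because conditioning on a noisy observation of either argument cannot increase a mutual information. Hence
\[
\int_0^1\sum_{j<r}I(\sigma_{\le j};\sigma_{j+1}\mid\HG,Y)\,d\varepsilon=O(1/n).
\]
The sum is the expected Kullback--Leibler divergence of the posterior of $(\sigma_1,\dots,\sigma_r)$ from the product of its marginals. The function $\chi$ is bounded and multilinear, so its mean under that product is $\chi(m_1,\dots,m_r)$. Pinsker's and Jensen's inequalities give the claim.
\end{proof}

\end{document}
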